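# A Short Proof of Global Convergence of Modified BSREM and Relaxed OS-SPS for Concave Objective Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the convergence theorem of Ahn and Fessler (2003) for modified block sequential regularized expectation-maximization (BSREM). The objective function is a finite sum of differentiable terms on a bounded box. Either the sum is concave and the terms have Lipschitz gradients, or the terms are concave and have bounded gradients. The stepsizes are square summable but not summable, and the iterates are kept in the interior of the box. Under these conditions the iterates converge to a maximizer; the strict concavity assumed in the original theorem is not needed. The proof tracks a Bregman distance to a maximizer instead of the objective value, which eliminates the analysis of stationary points on the boundary. The same argument covers the companion theorem for relaxed ordered subsets separable paraboloidal surrogates (OS-SPS).**

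***Index Terms*—Bregman distance, emission tomography, global convergence, incremental gradient methods, ordered subsets.**

## I. Introduction

Penalized-likelihood (PL) reconstruction in emission tomography leads to large concave maximization problems with nonnegativity constraints. Ordered subsets (OS) algorithms reduce the cost of an update by using one block of the data at a time. With a fixed stepsize they generally fail to reach a maximizer, so convergent versions let the stepsize decrease.

Browne and De Pierro [2] took this approach for maximum likelihood, and De Pierro and Yamagishi [3] added regularization to obtain BSREM. Ahn and Fessler [1] modified BSREM and proved its convergence for strictly concave objective functions, under conditions that can be checked in advance [1, Th. 1]. By a different argument, drawn from [4] and [5], they proved convergence of relaxed OS-SPS [1, Th. 2].

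The BSREM theorem is the harder of the two. Its proof shows that the objective values converge and that the scaled gradient vanishes at some limit point. Such a point need not be optimal, because the scaling itself vanishes on the boundary. Optimality takes a further argument [1, Lemma 5], which combines the signs of partial derivatives, the times at which the iterates enter a neighborhood, a second limit point, and strict concavity.

Later work treats more general stepsizes [6], string averaging [7], and subiteration-dependent preconditioners [8]. The convergence theorems of [6] and [7] retain strict concavity. The brief argument in [7, Cor. V.7] passes directly from a vanishing scaled gradient to optimality. That inference can fail on the boundary, so it does not replace the boundary analysis of [1].

Here we avoid that analysis altogether. We show that the BSREM iterates satisfy the usual inequality for incremental gradient methods once the squared distance to a maximizer is replaced by a suitable Bregman distance [9]. Using this inequality twice proves the theorem.

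The ingredients have clear precedents. The closest is the work of Alvarez, Bolte, and Brahic [10, Ths. 3.1 and 4.2], who use Bregman distances in this way for scaled gradient flows in continuous time. Eggermont [11] used the Kullback–Leibler distance for multiplicative algorithms without subsets. Logarithmic potentials also control linear multiplicative updates in online learning [12], [13], and Bregman distances underlie OS mirror descent [14], whose update differs from that of BSREM. Steps scaled by an inverse Hessian, without subsets, are studied in [15] and [16]. Our summation over subsets follows Nedić and Bertsekas [4]. Our closing argument is that of Correa and Lemaréchal [5], also used in [1, App. D] and, for mirror descent, in [17]. What we add is an elementary estimate for one BSREM update, uniform up to the boundary, that lets this standard argument replace the original proof.

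Section II states the problem and the assumptions. Section III describes the algorithms and the idea of the proof, and Section IV compares the outcome with [1]. The appendices contain the formal statements and complete proofs, which rely on no cited result.

## II. Emission Tomography Problem

### A. PL Image Reconstruction

Given counts $y_i\ge0$, mean backgrounds $r_i\ge0$, and a nonnegative system matrix $A$, the PL objective function of an image $\lambda\in\mathbb R_+^p$ is

$$\Phi(\lambda)=\sum_{i=1}^N h_i\big([A\lambda]_i+r_i\big)-R(\lambda),\qquad h_i(l)=y_i\log l-l, \tag{1}$$

where $R$ is a convex, continuously differentiable roughness penalty. Ahn and Fessler restrict this problem to a box

$$\mathcal B=[0,U]^p,\qquad 0<U<\infty,$$

and replace $h_i$ near zero by a concave quadratic whenever $r_i=0<y_i$. For their model, both changes can be made without altering the maximizers [1, Sec. II-A]. This reduction only motivates our setting. Their convergence theorems, like ours, concern a general objective function on $\mathcal B$.

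### B. OS Algorithms

Let

$$\Phi=\sum_{m=1}^M f_m, \tag{2}$$

where each $f_m$ is differentiable on $\mathcal B$. Throughout, we assume **at least one** of the following conditions.

- **(A)** $\Phi$ is concave, and each $\nabla f_m$ is Lipschitz continuous on $\mathcal B$.
- **(B)** Each $f_m$ is concave, and each $\nabla f_m$ is bounded on $\mathcal B$.

The hypotheses of [1, Th. 1] imply (A), and those of [1, Th. 2] are (B). The modified form of (1) satisfies (B) when each $f_m$ consists of a block of likelihood terms and a nonnegative share of $-R$. Under either condition the gradients are bounded, and $\Phi$ attains its maximum $\Phi^*$ on a nonempty set $\Lambda^*\subset\mathcal B$.

An OS iteration consists of the updates

$$\lambda^{n,m}=\lambda^{n,m-1}+\alpha_nD(\lambda^{n,m-1})\nabla f_m(\lambda^{n,m-1}),\qquad m=1,\dots,M, \tag{3}$$

where $\lambda^{n,0}=\lambda^n$, $\lambda^{n+1}=\lambda^{n,M}$, and $D(x)=\operatorname{diag}\{d_j(x_j)\}$. The stepsize conditions for convergence are

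$$\alpha_n>0,\qquad \sum_{n=0}^\infty\alpha_n=\infty,\qquad \sum_{n=0}^\infty\alpha_n^2<\infty. \tag{4}$$

A prime denotes transposition, and $\operatorname{Int}\mathcal B=(0,U)^p$.

## III. Globally Convergent OS Algorithms

### A. Modified BSREM

Fix weights $p_j>0$. *Modified BSREM-I* is (3) with

$$d_j(t)=\frac{\delta(t)}{p_j},\qquad \delta(t)=\min\{t,\,U-t\}. \tag{5}$$

A coordinate equal to $0$ or $U$ never moves, so the starting point is taken in $\operatorname{Int}\mathcal B$. Put

$$\kappa=\max_{j,m}\ \sup_{x\in\mathcal B}\ \frac1{p_j}\left|\frac{\partial f_m}{\partial x_j}(x)\right|. \tag{6}$$

The smallness condition on the stepsizes in [1, Th. 1] is met there by requiring $\kappa\alpha_n<1$.

*Modified BSREM-II* adds a reset: an update that lands outside $\operatorname{Int}\mathcal B$ is replaced by a point of $\operatorname{Int}\mathcal B$. In [1] that point is the projection onto a slightly smaller box, but the choice plays no role here.

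Appendix A proves that, under (4), BSREM-I converges to a maximizer whenever its iterates stay in the interior, and BSREM-II does so from every starting point in $\mathcal B$.

The idea is to measure the distance from $x\in\operatorname{Int}\mathcal B$ to $z\in\mathcal B$ by

$$V_z(x)=\sum_{j=1}^p\int_{z_j}^{x_j}\frac{t-z_j}{d_j(t)}\,dt. \tag{7}$$

This Bregman distance cancels the scaling, since $D(x)\nabla V_z(x)=x-z$. Along the flow $\dot x=D(x)\nabla\Phi(x)$ one therefore has, as in [10],

$$\frac{d}{ds}V_z(x(s))=\nabla\Phi(x)'(x-z)\le\Phi(x)-\Phi(z). \tag{8}$$

The right side involves the objective gap, which vanishes only at true maximizers when $z\in\Lambda^*$. The scaled gradient, by contrast, vanishes at every vertex of $\mathcal B$.

The obstacle to a discrete version of (8) is that $V_z$ has unbounded curvature near the boundary. However, a BSREM update changes each $d_j$ only by a factor $1+O(\alpha_n)$, no matter how close the iterate is to the boundary. Lemma 1 turns this observation into a uniform $O(\alpha_n^2)$ error.

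### B. Diagonally Scaled Incremental Gradient Method

Relaxed OS-SPS is an instance of

$$\lambda^{n,m}=\mathcal P_{\mathcal B}\big(\lambda^{n,m-1}+\alpha_nD\nabla f_m(\lambda^{n,m-1})\big), \tag{9}$$

where $D=\operatorname{diag}\{d_j\}$ has constant positive entries and $\mathcal P_{\mathcal B}$ clips each coordinate to $[0,U]$. Now (7) is a weighted squared distance, and our argument reduces to the known one [1], [4], [5]. Appendix B gives the few extra lines.

## IV. Results

Table I shows what becomes of each part of the original proof.

**TABLE I. Comparison of the Proofs**

| Task | Ahn and Fessler [1] | This paper |
|---|---|---|
| Keep iterates in the interior | Two cases (their Lemma 2) | Inequality (12) |
| Estimate one iteration | Expand the iterate and $\Phi$ (their Lemma 3) | Expand $V_z$, again using (12) |
| Show first that objective values converge | Cauchy criterion (their Lemma 3) | Not needed |
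| Exclude nonoptimal boundary points | Signs, entrance times, a second limit point (their Lemma 5) | Not needed |
| Show that the whole sequence converges | Uniqueness of the maximizer | Inequality (13), used twice |
| Treat constant scaling | A separate proof (their App. D) | The same proof |

The shorter proof also gives more. First, maximizers need not be unique, so BSREM is covered for unpenalized problems with a rank-deficient system matrix. Second, under (B) the gradients need not be Lipschitz continuous, which admits potentials such as $|t|^q$ with $1<q<2$. Third, for an interior start and $\kappa\alpha_n\le1/2$, Corollary 1 bounds the best objective gap after finitely many iterations.

## V. Conclusion

Under (A) or (B) and the stepsize conditions (4), modified BSREM with interior iterates and relaxed OS-SPS converge for the same reason: a distance to each maximizer decreases, up to summable errors. The scaling function determines that distance through (7). We have not treated nonconcave objective functions or the variants in [6]–[8].

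## Appendix A

This appendix treats the scaling (5), assuming (A) or (B). Constants implied by $O(\cdot)$ depend only on the functions $f_m$, the box, and the scaling. They do not depend on $z$, the iterates, or the stepsizes.

For each $z\in\mathcal B$, the function $V_z$ is finite on $\operatorname{Int}\mathcal B$ and satisfies

$$V_z(x)\ge c\|x-z\|^2,\qquad V_z(x)\to0\ \text{ as }x\to z, \tag{10}$$

with $c=\min_jp_j/U>0$. Indeed, the integrand $p_j(t-z_j)/\delta(t)$ is continuous on $(0,U)$. It is bounded near $t=z_j$ even if $z_j$ is $0$ or $U$, since it then equals $p_j$ or $-p_j$ nearby. This gives finiteness and the limit. The lower bound follows from $\delta\le U/2$.

*Lemma 1:* Let $x\in\operatorname{Int}\mathcal B$, $g=\nabla f_m(x)$, and $x^+=x+\alpha D(x)g$ with $\alpha>0$. If $\kappa\alpha<1$, then $x^+\in\operatorname{Int}\mathcal B$. If $\kappa\alpha\le1/2$, then for every $z\in\mathcal B$,

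$$V_z(x^+)\le V_z(x)+\alpha\,g'(x-z)+O(\alpha^2). \tag{11}$$

*Proof:* The function $\delta$ is $1$-Lipschitz on $\mathbb R$ and is positive exactly on $(0,U)$. For $t$ in the closed interval between $x_j$ and $x_j^+$, definition (6) gives

$$|\delta(t)-\delta(x_j)|\le|t-x_j|\le\kappa\alpha\,\delta(x_j). \tag{12}$$

Taking $t=x_j^+$ proves the first claim.

If $\kappa\alpha\le1/2$, then (12) yields $|\delta(x_j)/\delta(t)-1|\le2\kappa\alpha$ and $|t-x_j|\le\kappa\alpha U$. Also $|t-z_j|\le U$. By the mean value theorem for integrals, for some such $t$,

$$\int_{x_j}^{x_j^+}\frac{s-z_j}{d_j(s)}\,ds=\alpha g_j\,(t-z_j)\,\frac{\delta(x_j)}{\delta(t)}=\alpha g_j(x_j-z_j)+O(\alpha^2).$$

Summing over $j$ gives (11). ∎

*Lemma 2:* Run BSREM-I from $\lambda^0\in\operatorname{Int}\mathcal B$ with positive stepsizes satisfying $\kappa\alpha_n\le1/2$. There is a constant $C\ge0$ such that, for all $z\in\mathcal B$ and $n>k\ge0$,

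$$V_z(\lambda^n)+\sum_{i=k}^{n-1}\alpha_i\big(\Phi(z)-\Phi(\lambda^i)\big)\le V_z(\lambda^k)+C\sum_{i=k}^{n-1}\alpha_i^2. \tag{13}$$

*Proof:* All subiterates are interior by Lemma 1. Since $D$ and the gradients are bounded,

$$\lambda^{i,m}-\lambda^i=O(\alpha_i),\qquad m=0,\dots,M. \tag{14}$$

Adding (11) over iteration $i$ gives $V_z(\lambda^{i+1})\le V_z(\lambda^i)+\alpha_iS_i+O(\alpha_i^2)$, where

$$S_i=\sum_{m=1}^M\nabla f_m(\lambda^{i,m-1})'(\lambda^{i,m-1}-z).$$

Under (A), the maps $x\mapsto\nabla f_m(x)'(x-z)$ are Lipschitz on $\mathcal B$, uniformly in $z$. Using (14) and then concavity,

$$S_i=\nabla\Phi(\lambda^i)'(\lambda^i-z)+O(\alpha_i)\le\Phi(\lambda^i)-\Phi(z)+O(\alpha_i).$$

Under (B), the functions $f_m$ are Lipschitz. Using concavity and then (14),

$$S_i\le\sum_{m=1}^M\big(f_m(\lambda^{i,m-1})-f_m(z)\big)=\Phi(\lambda^i)-\Phi(z)+O(\alpha_i).$$

In either case, summing over $i=k,\dots,n-1$ gives (13). ∎

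*Theorem 1:* Assume (A) or (B), and let the stepsizes satisfy (4). Suppose that the iterates come from one of the following:

1. BSREM-I, with $\lambda^0\in\operatorname{Int}\mathcal B$ and $\kappa\alpha_n<1$ for all $n$;
2. BSREM-I, with $\lambda^{n,m}\in\operatorname{Int}\mathcal B$ for all $n$ and $m$;
3. BSREM-II, with any $\lambda^0\in\mathcal B$.

Then there is a maximizer $\lambda^*\in\Lambda^*$ such that $\lambda^{n,m}\to\lambda^*$ as $n\to\infty$, for every $m$.

*Proof:* In each case $\lambda^n$ is interior for $n\ge1$: by Lemma 1, by hypothesis, or by the reset. Eventually $\kappa\alpha_n\le1/2$, and from then on Lemma 1 shows that no reset occurs. After discarding finitely many iterations, we may therefore apply Lemma 2.

Take any $z\in\Lambda^*$ and $k=0$ in (13). Since $V_z\ge0$,

$$\sum_{i=0}^\infty\alpha_i\big(\Phi^*-\Phi(\lambda^i)\big)<\infty.$$

As $\sum_i\alpha_i=\infty$, the nonnegative gaps $\Phi^*-\Phi(\lambda^i)$ tend to zero along a subsequence. The iterates are bounded and $\Phi$ is continuous, so a further subsequence $\lambda^{k_l}$ converges to some $\lambda^*\in\Lambda^*$.

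Now take $z=\lambda^*$ and $k=k_l$ in (13), and drop the nonnegative sum on the left. By (10),

$$c\,\limsup_{n\to\infty}\|\lambda^n-\lambda^*\|^2\le V_{\lambda^*}(\lambda^{k_l})+C\sum_{i=k_l}^\infty\alpha_i^2.$$

The right side tends to zero as $l\to\infty$, by (10) and (4). Hence $\lambda^n\to\lambda^*$, and (14) gives the same limit for the subiterates. ∎

When $\Phi$ is strictly concave, $\lambda^*$ is its unique maximizer. Theorem 1 thus contains [1, Th. 1 and Cor. 2] and their extension to BSREM-II.

*Corollary 1:* Under the hypotheses of Lemma 2, for every $z\in\Lambda^*$ and $n\ge1$,

$$\Phi^*-\max_{0\le i<n}\Phi(\lambda^i)\le\frac{V_z(\lambda^0)+C\sum_{i<n}\alpha_i^2}{\sum_{i<n}\alpha_i}.$$

*Proof:* Set $k=0$ in (13), drop $V_z(\lambda^n)$, and bound each gap below by the smallest one. ∎

## Appendix B

This appendix applies the same proof to constant scaling, which recovers [1, Th. 2 and Cor. 3].

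*Theorem 2:* Assume (A) or (B), and let the stepsizes satisfy (4). For any $\lambda^0\in\mathcal B$, the subiterates of (9) converge to a single point of $\Lambda^*$. The same holds for $\mathcal B=\mathbb R_+^p$, provided that (B) holds on that set and a maximizer exists.

*Proof:* Here $V_z(x)=\sum_j(x_j-z_j)^2/(2d_j)$ is defined on all of $\mathbb R^p$ and satisfies (10) with $c=1/(2\max_jd_j)$. Clipping moves no coordinate farther from that of any point of $\mathcal B$. Hence (14) holds, and for $x,z\in\mathcal B$ and $g=\nabla f_m(x)$,

$$V_z\big(\mathcal P_{\mathcal B}(x+\alpha Dg)\big)\le V_z(x+\alpha Dg)=V_z(x)+\alpha\,g'(x-z)+\frac{\alpha^2}{2}\,g'Dg.$$

This is (11), now for every $x\in\mathcal B$ and $\alpha>0$. The calculation in Lemma 2 gives (13), and the last two paragraphs of the proof of Theorem 1 give convergence.

Under (B), this derivation of (13) does not use $U<\infty$. If $\mathcal B=\mathbb R_+^p$, then (10) and (13) with $z\in\Lambda^*$ show that the iterates are bounded, and the same two paragraphs apply. ∎
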